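\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}

\begin{document}

\title{Search with wildcards and combinatorial group testing\\ with limited quantum memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much quantum memory is needed for the quantum speedups of search with wildcards and combinatorial group testing. Our algorithms work in rounds of at most $d$ queries. Workspace within a round and classical memory are unlimited, but only $s$ qubits survive from one round to the next. We prove that search with wildcards on $n$ bits then has query complexity $\Theta(\sqrt n+n/(d+\sqrt s))$. In particular, an algorithm making $O(\sqrt n)$ queries cannot compress its state to $o(n)$ qubits even once every $o(\sqrt n)$ queries. The bound $\Omega(n/(d+\sqrt s))$ also holds for computing just the parity or the majority of the hidden string. For group testing with at most $k$ special items among $n\ge 2k$, we determine the tradeoff to within a factor $O(\sqrt{\log(n/k)})$. When $n\ge k2^{k(s+1)}$ we show that the complexity is $\Theta(\sqrt k+k/d)$, so the memory gives no asymptotic advantage. The main tool is an adversary bound in which the algorithm is given an optimally chosen classical hint about the input.
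\end{abstract}

\section{Introduction}

We study two problems for which Ambainis and Montanaro~\cite{AM} gave quantum algorithms. In \emph{search with wildcards} we must recover a string $x\in\{0,1\}^n$. A query proposes values for some of the bits and is told whether all of them are right. Classical algorithms need $\Omega(n)$ queries. Ambainis and Montanaro showed that $O(\sqrt n\log n)$ quantum queries suffice and that $\Omega(\sqrt n)$ are necessary, and Belovs~\cite{Belovs} removed the logarithm.

The algorithm of~\cite{AM} gains about $\sqrt m$ bits of $x$ per stage once it knows $m$ bits. These $m$ bits are not known classically: the algorithm holds a superposition over which bits they are, and keeps it until the end. Could a better algorithm transfer most of its knowledge to a classical computer, and keep the speedup with few qubits?

We show that it could not. An \emph{$(s,d)$-algorithm} works in rounds of at most $d$ queries. Between rounds it keeps $s$ qubits and any amount of classical information. Within a round its workspace is unrestricted. (Some such convention is needed, since a single query already occupies $\Theta(n)$ qubits.) Throughout, query complexity means the expected number of queries on the worst input, with error probability at most $1/3$.

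\begin{thm}\label{thm:sww}
For all $n\ge1$, $s\ge0$ and $d\ge1$, the query complexity of search with wildcards for $(s,d)$-algorithms is
\[ \Theta\left(\sqrt n+\frac{n}{d+\sqrt s}\right). \]
The upper bound is attained by an algorithm which never errs.
\end{thm}

Thus a speedup by a factor $g$ over classical algorithms requires either $\Omega(g^2)$ qubits of memory or rounds of length $\Omega(g)$. The upper bound comes from cutting $x$ into blocks and solving each separately. The content of the theorem is that no use of classical memory, however adaptive, improves on this by more than a constant factor.

The lower bound does not rely on the output being long. For a possibly partial function $f$ on $\{0,1\}^n$, join two inputs in its domain if they differ in one bit and have different values. The largest adjacency eigenvalue of this graph is the \emph{spectral sensitivity} $\lambda(f)$~\cite{ABKRT}. It equals $n$ for the identity function and for parity, and is at least $n/2$ for majority.

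\begin{thm}\label{thm:general}
For every $\alpha>0$ there is $c>0$ with the following property. If $\lambda(f)\ge\alpha n$, then every $(s,d)$-algorithm computing $f$ with wildcard queries has query complexity at least $cn/(d+\sqrt s)$.
\end{thm}

The difficulty in proving this is the classical memory. A query is useful in the adversary method when it guesses many bits of $x$ correctly, and after a long computation the classical memory may allow many kinds of correct guess. We deal with this by giving the algorithm \emph{more} classical information. A hint reveals some bits of $x$, and each revealed bit earns a small credit in the progress measure. We choose the hint which maximises the measure. If the algorithm could still guess many unrevealed bits, then a further hint would increase the measure, a contradiction. Lemma~\ref{lem:guess} makes this precise, with no logarithmic loss.

In the second problem, \emph{combinatorial group testing} (CGT), the string $x$ has at most $k$ ones and a query returns the OR of a chosen set of bits. The algorithm of~\cite{AM} measures everything after each query, so it is a $(0,1)$-algorithm. It makes $O(k)$ queries when the number of ones is known, and $O(k\log k)$ suffice in general. Belovs~\cite{Belovs} achieved the optimal $O(\sqrt k)$ with no restriction on memory.

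\begin{thm}\label{thm:cgt}
Let $n\ge2k$, $s\ge0$ and $d\ge1$. The query complexity of CGT for $(s,d)$-algorithms is
\[ \Omega\left(\sqrt k+\frac{k}{d+\sqrt s}\right)
\qquad\text{and}\qquad
O\left(\sqrt k+\frac{k}{d+\sqrt{s/\log(n/k)}}\right). \]
If $n\ge k2^{k(s+1)}$, it is $\Theta(\sqrt k+k/d)$.
\end{thm}

The first two bounds agree when $n=O(k)$ or $s=O(d^2)$. The last statement concerns a feature shared by the algorithms of~\cite{AM,Belovs}, that the number of queries does not depend on $n$. If we ask that the number of qubits kept between consecutive queries also be independent of $n$, then $O(k)$ queries is optimal.

We prove Theorems~\ref{thm:sww} and~\ref{thm:general} in Sections~\ref{sec:sww} and~\ref{sec:guess}. The upper and lower bounds of Theorem~\ref{thm:cgt} are in Sections~\ref{sec:alg} and~\ref{sec:large}.

\subsection{Related work}

To our knowledge, no bound depending on quantum memory was previously known for either problem. The closest results are the following.

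\begin{itemize}
\item Cornelissen, Mande, Patro, Raja and Sanyal~\cite{CMPRS} showed that search with wildcards has complexity $\Theta(n/\sqrt m)$ if each query may involve at most $m$ bits. Their restriction is on the oracle. Our algorithms may make queries of any size, and we have to derive an effective size limit of $O(s+d^2)$ from the limit on memory.

\item Quantum time--space tradeoffs for problems with many outputs~\cite{KSW,BKW} are usually proved by cutting the computation into slices and treating the entire memory as advice for each slice. That argument charges for classical bits as well as qubits. Space requirements for other problems, including ones with short outputs, are studied in~\cite{HHL,GJX}. Charging only for the qubits kept between experiments is customary in quantum learning theory; see for example~\cite{CCHL}.

\item The case $s=0$ is the hybrid query model, in which tight bounds are known for search~\cite{SZ,AGK} and collision finding~\cite{HLS}, among other problems. Hamoudi, Liu and Sinha~\cite{HLS} use a progress measure that weights classical and quantum knowledge differently, as ours does.
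\end{itemize}

Our progress measure extends the spectral adversary method~\cite{Ambainis,BSS}, and our estimate for a single query is the edge count behind the $\Omega(\sqrt n)$ bound of~\cite{AM}. The idea of fixing some coordinates to make the others hard to predict comes from presampling~\cite{Unruh} and from lifting theorems~\cite{GLMWZ}. We also use a version of Herbst's argument from concentration of measure~\cite{Ledoux}, the Chebyshev approximation of AND~\cite{NS}, and a truncated expansion of a product in the style of Sherstov~\cite{Sherstov}.

\subsection{Preliminaries and notation}\label{sec:prelim}

We write $x^i$ for $x$ with bit $i$ flipped, $|x|$ for the number of ones in $x$, and $\log$ for the binary logarithm. A \emph{subcube} is a set $A=\{x:x_S=y\}$, and $m(A)=|S|$ is the number of coordinates it fixes. We use the following conventions.

\begin{itemize}
\item QUERIES. A wildcard query asks whether $x$ lies in a subcube, and the answer is added to a qubit. Write this qubit in the Hadamard basis. The state space then splits as $\bigoplus_C\cH_C$, where $C$ is a subcube or is empty, and the oracle $O_x$ acts on $\cH_C$ as $1-2\cdot\one_C(x)$. We write $\Pi_C$ for the projector onto $\cH_C$. A CGT query is the negation of a wildcard query with $y=0$.

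\item ALGORITHMS. Between rounds, an $(s,d)$-algorithm holds a classical record and a state in $\C^{2^s}$. The record determines whether to halt, what to output, and what the next round does. A round adjoins ancillas, alternates unitaries with at most $d$ queries, and ends with a quantum instrument which returns $s$ qubits and adds its outcome to the record. All spaces and outcome sets are finite. Appending the index of the Kraus operator to the record, we may assume that each outcome $j$ has a single Kraus operator $M_j$.

\item STATES. Fix a distribution $\delta(x)^2$ on inputs, with $\delta\ge0$. For a record $v$, let $\psi_v(x)$ be $\delta(x)$ times the unnormalised memory state on input $x$. Thus $\|\psi_v(x)\|^2$ is the probability that the input is $x$ and the record $v$ is reached. For vector-valued functions of $x$ we put $\ip{\varphi}{\psi}=\sum_x\ip{\varphi(x)}{\psi(x)}$. The algorithm acts on such functions pointwise, and a matrix $\Gamma$ indexed by inputs acts by $(\Gamma\psi)(x)=\sum_y\Gamma_{xy}\psi(y)$.
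\end{itemize}

An algorithm with error $1/3$ and expected cost $T$ can be stopped before it exceeds $15T$ queries, which raises the error to at most $2/5$. A round without queries can be merged into the preceding one. In lower bounds we therefore assume that the records form a finite tree, that every run makes at most $T$ queries, and that the error is at most $2/5$.

We use three known results. Without memory restrictions, the two problems require $\Omega(\sqrt n)$ and $\Omega(\sqrt k)$ queries~\cite{AM}. CGT with $|x|\le k$ can be solved with bounded error using $O(\sqrt k)$ queries in the worst case~\cite[Theorem~3]{Belovs}. Finally, search with wildcards on $b$ bits reduces, query for query, to CGT with $k=b$~\cite{AM}, and so takes $O(\sqrt b)$ queries.

\section{Search with wildcards}\label{sec:sww}

We begin with the upper bound of Theorem~\ref{thm:sww}. Cut $x$ into $\lceil n/b\rceil$ blocks of at most $b\le n$ bits. On each block run the $O(\sqrt b)$-query algorithm, check its answer with one query, and repeat until the check succeeds. This never errs, and its expected cost is $O(n/\sqrt b)$.

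If $b\le cd^2$ for a suitable constant $c>0$, each run fits into one round. If $b\le s$, write the run as a unitary computation followed by a measurement. At each time its state lies in the span of at most $2^b$ known vectors, one for each value of the block, so it can be stored in $s$ qubits between queries. If $b=1$, a classical query suffices. The choice $b=\min\{n,\max\{1,s,\lfloor cd^2\rfloor\}\}$ gives the claimed bound.

The lower bound of Theorem~\ref{thm:sww} follows from the $\Omega(\sqrt n)$ bound and Theorem~\ref{thm:general}, which we now prove. Let $\Gamma$ be the adjacency matrix of the graph defining $\lambda=\lambda(f)$, extended by zeros to all of $\{0,1\}^n$. Let $\delta$ be a nonnegative unit eigenvector with eigenvalue $\lambda$; it vanishes outside the domain of $f$. Put $a=\alpha/100$, so that $0<a<1$. Implicit constants in this section and the next may depend on $a$.

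For a function $\varphi$ supported on a subcube $A$, define
\[ \val(\varphi,A)=\ip{\varphi}{\Gamma\varphi}+a\,m(A)\|\varphi\|^2 . \]
A \emph{hint on $A$} is a finite family of subcubes $A_e\subseteq A$ and real functions $\theta_e$ supported on $A_e$, such that $\sum_e\theta_e(x)^2=1$ for all $x\in A$. One may think of the message $e$ as being sent with probability $\theta_e(x)^2$ and certifying that $x\in A_e$. Our progress measure is
\[ U(\psi)=\max\sum_e\val(\theta_e\psi,A_e), \]
where the maximum is over hints on $\{0,1\}^n$.

The maximum is attained. Indeed, the objective is linear in the matrices $X_A=\sum_{e:A_e=A}\theta_e\theta_e^T$. These range over all tuples of real positive semidefinite matrices, with $X_A$ supported on $A\times A$, whose diagonals add up to the all-ones vector. This set is compact.

Call a nonzero $\varphi$ \emph{saturated on $A$} if it is supported on $A$ and every hint on $A$ satisfies
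\[ \sum_e\val(\theta_e\varphi,A_e)\le\val(\varphi,A). \]
If a hint attains $U(\psi)$, then each nonzero piece $\theta_e\psi$ is saturated on $A_e$. Otherwise we could improve the hint by replacing $\theta_e$ with its products with the functions of a better hint on $A_e$.

For a query $C$, let $m_A(C)$ be the number of coordinates fixed by $C$ and not by $A$. Put $m_A(C)=0$ if $C\cap A$ is empty. The following lemma is proved in Section~\ref{sec:guess}.

\begin{lem}\label{lem:guess}
Let $\varphi$ take values in $\C^{2^s}$ and be saturated on $A$. Apply to it a round of at most $d$ queries, and let $\varphi_t$ be the state just before query $t$. Then
\[ \sum_C m_A(C)\,\|\one_C\Pi_C\varphi_t\|^2=O(s+d^2)\,\|\varphi\|^2 . \]
\end{lem}

For $\|\varphi\|=1$, the left-hand side is the expected number of unrevealed bits in the query, where a wrong guess counts as zero. Assuming the lemma, we follow $U$ through the algorithm.

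\medskip\noindent\textbf{The start.} The trivial hint gives $U\ge\ip{\delta}{\Gamma\delta}=\lambda$.

\medskip\noindent\textbf{The end.} Every hint satisfies $|\sum_e\theta_e(x)\theta_e(y)|\le1$. Summing over final records $v$, we get
\[ \sum_vU(\psi_v)\le an+\sum_{x,y}\Gamma_{xy}\,\delta(x)\delta(y)\sum_v\sqrt{\Pr[v\mid x]\Pr[v\mid y]} . \]
If $\Gamma_{xy}=1$, the output $f(x)$ has probability at least $3/5$ on $x$ and at most $2/5$ on $y$. By Cauchy--Schwarz, the inner sum is then at most $2\sqrt{6/25}<0.98$. Since $an\le0.01\lambda$, the total is at most $0.99\lambda$.

\medskip\noindent\textbf{One round.} Suppose that the round at record $v$ makes $t_v$ queries. Take an optimal hint for $\psi_v$, and use the same hint to bound $U$ from below at every child of $v$. Multiplication by $\theta_e$ commutes with the algorithm, so we can follow each nonzero piece $\varphi=\theta_e\psi_v$ separately. Write $A=A_e$. Input-independent isometries preserve $\val$, and so does the final instrument after summing over its outcomes. Queries preserve norms. It remains to see how a query changes $\ip{\varphi_t}{\Gamma\varphi_t}$.

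On $\cH_C$, the query reverses the sign of the contribution of each edge with one end $x$ in $A\cap C$ and the other end $y$ in $A\setminus C$. Each such $x$ lies on at most $m_A(C)$ of these edges, and each such $y$ on at most one. By Cauchy--Schwarz and Lemma~\ref{lem:guess}, the change is at most
\begin{align*}
4\sum_C\sum_{(x,y)}\|\Pi_C\varphi_t(x)\|\,\|\Pi_C\varphi_t(y)\|
&\le4\Big(\sum_Cm_A(C)\|\one_C\Pi_C\varphi_t\|^2\Big)^{1/2}\|\varphi\|\\
&=O(d+\sqrt s)\,\|\varphi\|^2
\end{align*}
in absolute value. Adding over queries and pieces gives
\[ \sum_{v'\text{ child of }v}U(\psi_{v'})\ge U(\psi_v)-O(d+\sqrt s)\,t_v\|\psi_v\|^2 . \]

Now sum over the tree. The quantity $\sum_vt_v\|\psi_v\|^2$ is the expected number of queries, which is at most $T$. Hence $0.01\lambda\le O(d+\sqrt s)\,T$, proving Theorem~\ref{thm:general}.

\section{The subcube guessing problem}\label{sec:guess}

In this section we prove Lemma~\ref{lem:guess}. Everything takes place inside $A$, so we regard $A$ as the whole cube. We replace each query $C$ by $C\cap A$, keeping different queries as different labels, and write $m(C)$ for $m_A(C)$. Normalise $\|\varphi\|=1$, and let $\mu(x)=\|\varphi(x)\|^2$.

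We first use saturation to show that $\mu$ gives exponentially small weight to any subcube that fixes many bits, even after reweighting by a slowly varying function. Put $\beta=a^{5/2}/16$.

\begin{lem}\label{lem:tilt}
Let $C$ be a subcube fixing $m\ge1$ coordinates. Let $F$ be a positive function such that $\sum_i(F(x^i)/F(x)-1)^2\le am/16$ for every $x$. Then $\E_\mu[F\one_C]\le e^{-\beta m}\,\E_\mu[F]$.
\end{lem}

\begin{proof}
Write $C=\{x:x_S=y\}$, and let $h(x)$ be the number of positions where $x_S$ and $y$ differ. For $0\le\gamma\le\sqrt a/4$ put $\theta=\sqrt F\,e^{-\gamma h}$. For small $\epsilon\ge0$, consider the hint consisting of $\sqrt{1-\epsilon\theta^2}$ on the whole cube and, for each $z\in\{0,1\}^S$, the restriction of $\sqrt\epsilon\,\theta$ to the subcube $\{x_S=z\}$. It reveals $x_S$ with probability $\epsilon\theta(x)^2$.

Let $\omega_i(x)=\Gamma_{x,x^i}\re\ip{\varphi(x)}{\varphi(x^i)}$, so that $\ip{\varphi}{\Gamma\varphi}=\sum_{i,x}\omega_i(x)$. The derivative of the value of the hint at $\epsilon=0$ is
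\[ am\,\E_\mu[\theta^2]-\sum_{i,x}\omega_i(x)\frac{\theta(x)^2+\theta(x^i)^2}{2}+\sum_{i\notin S}\sum_x\omega_i(x)\theta(x)\theta(x^i). \]
By saturation it is not positive. Rearranging,
\begin{equation}\label{eq:opt}
am\,\E_\mu[\theta^2]\le\frac12\sum_{i,x}\omega_i(x)\big(\theta(x)-\theta(x^i)\big)^2+\sum_{i\in S}\sum_x\omega_i(x)\theta(x)\theta(x^i).
\end{equation}
We bound both terms using $|\omega_i(x)|\le\sqrt{\mu(x)\mu(x^i)}\le(\mu(x)+\mu(x^i))/2$.

Write $\theta(x^i)/\theta(x)=r_ig_i$, where $r_i=\sqrt{F(x^i)/F(x)}$, and $g_i$ is $e^{\pm\gamma}$ for $i\in S$ and $1$ otherwise. We have $g_i^2\le2$, $(g_i-1)^2\le2\gamma^2\le a/8$ and $(r_i-1)^2\le(r_i^2-1)^2$. Therefore
\[ \sum_i(r_ig_i-1)^2\le\sum_i\Big(2g_i^2(r_i-1)^2+2(g_i-1)^2\Big)\le\frac{am}4+\frac{am}4 . \]
By the symmetry between $x$ and $x^i$, the first term on the right of~\eqref{eq:opt} is at most
\[ \frac12\sum_x\mu(x)\sum_i\big(\theta(x)-\theta(x^i)\big)^2\le\frac{am}{4}\,\E_\mu[\theta^2]. \]

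For $i\in S$, let $p_i$ be the probability that $x_i\ne y_i$ under the distribution proportional to $\mu\theta^2$. By Cauchy--Schwarz, the second term is at most
\[ 2\,\E_\mu[\theta^2]\sum_{i\in S}\sqrt{p_i(1-p_i)}\le2\,\E_\mu[\theta^2]\Big(m\sum_{i\in S}p_i\Big)^{1/2}. \]
So~\eqref{eq:opt} gives $\sum_ip_i\ge9a^2m/64\ge a^2m/8$.

Finally, let $Z(\gamma)=\E_\mu[Fe^{-2\gamma h}]$. Then $-(\ln Z)'(\gamma)=2\sum_ip_i\ge a^2m/4$ throughout $[0,\sqrt a/4]$. Hence $\E_\mu[F\one_C]\le Z(\sqrt a/4)\le e^{-\beta m}Z(0)$.
\end{proof}

We would like to take $F(x)$ to be the probability that the algorithm asks $C$ on input $x$, but this need not vary slowly. The next two lemmas, proved in Appendix~\ref{app:poly}, provide a substitute.

\begin{lem}\label{lem:smooth}
Let $p$ be a polynomial of degree at most $D$ on the cube, with values in a Hilbert space, and not identically zero. Put $F(x)=\E\|p(z)\|^2$, where $\rho$ is uniform in $[1/4,1/2]$ and $z$ is obtained from $x$ by flipping each bit independently with probability $\rho$. Then $F$ is positive and, for all $x$,
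\[ \sum_i\big(F(x^i)/F(x)-1\big)^2\le16D,\qquad \|p(x)\|^2\le e^{5D}F(x). \]
\end{lem}

For an integer $M\ge1$, let $O_x^M$ agree with $O_x$ on the spaces $\cH_C$ with $m(C)\le M$, and be the identity on the others.

\begin{lem}\label{lem:approx}
Let $P(x)$ be a product of input-independent isometries and at most $d$ copies of $O_x^M$. For every integer $J\ge0$ there is a matrix-valued polynomial $\widetilde P$ of degree at most $(d+J)\lceil\sqrt M\rceil$ such that $\|P(x)-\widetilde P(x)\|\le11^d\,2^{-J/2}$ for all $x$, in operator norm.
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:guess}]
For integers $M\ge0$ define
\[ \tau(M)=\max_t\Big(\sum_{C:\,m(C)>M}\|\one_C\Pi_C\varphi_t\|^2\Big)^{1/2}. \]
Then $\tau\le1$, and $\tau(M)=0$ for $M\ge n$. Put $J=\lfloor\beta\sqrt M/128\rfloor$ and $b=\beta/1000$. If $c_0$ is a large enough integer depending only on $a$, then every $M\ge M_0:=c_0(s+d^2)$ satisfies
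\begin{equation}\label{eq:large}
d\le J,\qquad 4d\le e^{b\sqrt M},\qquad 11^d\,2^{-J/2}+2^{1+s/2}e^{-\beta M/4}\le e^{-b\sqrt M}.
\end{equation}

Fix such an $M$ and a time $t$. Let $P(x)$ be the isometry on $\C^{2^s}$ which the round applies before query $t$, with each oracle call replaced by $O_x^{4M}$. For every $u<t$ we have $\|(O-O^{4M})\varphi_u\|\le2\tau(4M)$. Replacing the calls one at a time therefore gives
\[ \|\varphi_t-P\varphi\|\le2d\,\tau(4M). \]
Lemma~\ref{lem:approx} approximates $P$ within $11^d2^{-J/2}\le1$ by a polynomial $\widetilde P$ of degree
\[ D\le2J\cdot3\sqrt M\le\beta M/16. \]

Regard $p_C=\Pi_C\widetilde P$ as a polynomial whose values are matrices with the Frobenius norm. Since $\widetilde P(x)$ has $2^s$ columns and operator norm at most $2$,
\[ \sum_C\|p_C(x)\|_{\rm F}^2\le2^{s+2}\qquad\text{for every }x. \]
This is the only place where the size of the memory is used. Discard any $p_C$ which vanishes identically, and let $F_C$ be the function that Lemma~\ref{lem:smooth} associates with $p_C$. Averaging the last inequality gives $\sum_CF_C\le2^{s+2}$. As $16D\le\beta M\le aM/16$, Lemma~\ref{lem:tilt} applies to $F_C$ whenever $m(C)>M$. Using $\|p_C(x)\varphi(x)\|^2\le\|p_C(x)\|_{\rm F}^2\,\mu(x)$, we obtain
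\[ \sum_{C:\,m(C)>M}\|\one_C\Pi_C\widetilde P\varphi\|^2
\le e^{5D}\sum_{C:\,m(C)>M}\E_\mu[F_C\one_C]
\le2^{s+2}e^{5D-\beta M}\le2^{s+2}e^{-\beta M/2}. \]

The triangle inequality and~\eqref{eq:large} now yield
\[ \tau(M)\le2d\,\tau(4M)+e^{-b\sqrt M}\qquad(M\ge M_0). \]
Since $4d\,e^{-2b\sqrt M}\le e^{-b\sqrt M}$, downward induction gives $\tau(M)\le2e^{-b\sqrt M}$ for all $M\ge M_0$. Consequently
\[ \sum_Cm(C)\|\one_C\Pi_C\varphi_t\|^2\le\sum_{M\ge0}\tau(M)^2\le M_0+4\sum_{M\ge0}e^{-2b\sqrt M}=O(s+d^2).\qedhere \]
\end{proof}

\section{Algorithms for combinatorial group testing}\label{sec:alg}

We now prove the upper bound of Theorem~\ref{thm:cgt}. Call $i$ \emph{special} if $x_i=1$. Splitting into blocks needs more care here, because a block may contain too many special items, and one OR query cannot confirm a list of them. We use Fourier sampling, as in~\cite{AM}, to rule out false positives.

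\begin{lem}\label{lem:pool}
Let $B$ be a set of items, let $r\ge1$, and put $N=\sum_{j\le r}\binom{|B|}{j}$. There is a procedure which makes $O(\sqrt r)$ queries, keeps at most $\lceil2\log N\rceil$ qubits between queries, and outputs only special items of $B$. If $B$ has at most $r$ special items, it outputs all of them with probability at least $16/25$. For $r=1$, one query and no memory suffice.
\end{lem}

\begin{proof}
The case $r=1$ is the one-query procedure of~\cite{AM}: query the uniform superposition of subsets of $B$ in the phase, and measure in the Hadamard basis.

In general, let $\mathcal B$ be a unitary version of Belovs's algorithm on $B$ for weight at most $r$, with error at most $1/10$. Proceed as follows.
\begin{enumerate}
\item Prepare a uniform superposition of masks $w\in\{0,1\}^B$.
\item Run $\mathcal B$ on the input $x_B\wedge w$, by intersecting each queried set with $w$.
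\item Apply the phase $(-1)^{|z|}$, where $z$ is the content of the output register, and undo step~2.
\item Measure the mask in the Hadamard basis and output the result.
\end{enumerate}
Suppose that $|x_B|\le r$. For each $w$, the amplitude of the initial state of $\mathcal B$ after step~3 is $(-1)^{x_B\cdot w}$ times a real number that is at least $4/5$. So the outcome is $x_B$ with probability at least $16/25$.

Under the same assumption, the state at each time has the form $\sum_w\ket w\ket{\xi(x_B\wedge w)}$. It lies in $\mathcal W\otimes\mathcal V$, where $\mathcal W$ is spanned by the Hadamard basis states of weight at most $r$, and $\mathcal V$ by the vectors $\ket{\xi(z)}$ with $|z|\le r$. This space has dimension at most $N^2$. Between queries, measure whether the state lies in it. If so, compress the state; if not, stop and output the empty set. This changes nothing when $|x_B|\le r$.

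For arbitrary $x$, if $x_i=0$ then steps 2 and 3 act trivially on mask qubit $i$. The added measurements are diagonal in the Hadamard basis of the mask. So this qubit stays in the state $\ket+$, and $i$ is never output.
\end{proof}

For a small constant $c>0$, put
\[ r=\min\Big\{k,\ \max\Big\{1,\ \lfloor cd^2\rfloor,\ \Big\lfloor\frac{s}{8\log(n/k)}\Big\rfloor\Big\}\Big\}. \]
Divide the items into $\lceil k/r\rceil$ blocks of size at most $2nr/k$. For any subset of a block we have $N\le(2en/k)^r$, and so $2\log N\le8r\log(n/k)$. Thus the procedure either fits into one round or needs at most $s$ qubits between queries.

To process a set $B$, run the procedure, remove the items found, and query the rest of $B$. If a special item remains, divide the remaining items into two sets by independent fair coins and process both. Applied to every block, this recovers $x$ without error.

Call a processed set \emph{heavy} if it has more than $r$ special items, and \emph{light} otherwise. Consider a block with $j$ special items, and imagine all coins to be tossed in advance. The expected number of pairs of special items whose first $u$ coins agree is $\binom j22^{-u}$, and a heavy set at depth $u$ contains at least $r^2/2$ such pairs. So the expected number of heavy sets is at most
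\[ \sum_{u\ge0}\min\{2^u,\ 2^{-u}j^2/r^2\}=O(j/r). \]
A light set has only light descendants and at most $18/25$ children in expectation, so it generates $O(1)$ calls in expectation. Every maximal light set is a block or a child of a heavy set. The expected number of calls is therefore $O(k/r)$, and the expected number of queries is $O(k/\sqrt r)$, as required.

\section{Lower bounds for combinatorial group testing}\label{sec:large}

Let $x$ be arbitrary on its first $k$ positions and zero elsewhere. A CGT algorithm then solves search with wildcards on $k$ bits, so the first bound of Theorem~\ref{thm:cgt} follows from Theorem~\ref{thm:sww}. To finish the proof we need the following lemma.

\begin{lem}\label{lem:large}
If $n\ge k2^{k(s+1)}$, every $(s,d)$-algorithm for CGT has query complexity $\Omega(k/d)$.
\end{lem}

Put $q=\lfloor n/k\rfloor$, so that $\log q\ge k(s+1)$. We may assume $q\ge2^{24}$, since otherwise $k$ is bounded. Take $k$ disjoint groups of $q$ items, with one uniformly random special item in each. An input is now a point $x\in\{1,\dots,q\}^k$. Up to a sign independent of $x$, a query acts as $1-2\cdot\one_C(x)$ for a possibly empty box $C=C_1\times\dots\times C_k$.

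We use a progress measure which charges little for coarse information about an item. For a vector-valued function $\varphi$ on $\{1,\dots,q\}$, define
\[ \Phi(\varphi)=\min_{K,\Delta}\Big\{\ip{\varphi}{(I+K)^{-1}\varphi}+\frac{\log\Delta}{\log q}\,\|\varphi\|^2\Big\}. \]
Here $\Delta\ge1$, and $K$ is a positive semidefinite $q\times q$ matrix with diagonal entries at most $\Delta/q$. No choice with $\Delta>q$ beats $(K,\Delta)=(0,1)$, so the minimum exists by compactness. The next lemma plays the role that saturation played before.

\begin{lem}\label{lem:kernel}
Let $\varphi$ take values in $\C^{2^s}$, and let $(K,\Delta)$ attain $\Phi(\varphi)$. Let $V:\C^{2^s}\to\bigoplus_C\cH_C$ be an isometry. For each $C$ let $Z_C$ be a diagonal $q\times q$ matrix with diagonal entries $\pm1$, and put
\[ K_C=K+Z_CKZ_C,\qquad R=\sum_C\big((I+K)^{-1}-(I+K_C)^{-1}\big)\otimes\Pi_C . \]
Then $0\preceq R\preceq I$ and $\|RV\varphi\|^2\le(s+1)\|\varphi\|^2/\log q$.
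\end{lem}

\begin{proof}
The first claim holds because $K_C\succeq K\succeq0$. Let $E_C=V^\dagger\Pi_CV$ and $K'=\sum_C\tr(E_C)K_C$. Since $\sum_C\tr E_C=2^s$, the pair $(K',2^{s+1}\Delta)$ is feasible. Put $\xi=(I+K')^{-1}\varphi$.

For positive definite $X$ we have $\ip{u}{X^{-1}u}\ge2\re\ip{w}{u}-\ip{w}{Xw}$ for all $u,w$. Apply this with $X=I+K_C$, $u=\Pi_CV\varphi$ and $w=\Pi_CV\xi$. Summing over $C$ and using $E_C\preceq\tr(E_C)I$, we get
\[ \sum_C\ip{\Pi_CV\varphi}{(I+K_C)^{-1}\Pi_CV\varphi}\ge2\re\ip{\xi}{\varphi}-\ip{\xi}{(I+K')\xi}=\ip{\varphi}{(I+K')^{-1}\varphi}. \]
By the optimality of $(K,\Delta)$, the right-hand side is at least $\ip{\varphi}{(I+K)^{-1}\varphi}-(s+1)\|\varphi\|^2/\log q$. Hence $\ip{V\varphi}{RV\varphi}\le(s+1)\|\varphi\|^2/\log q$, and the lemma follows from $R^2\preceq R$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:large}]
A \emph{line in direction $i$} is a set of $q$ inputs obtained by fixing all coordinates except $x_i$. Write $\psi^L$ for the restriction of $\psi$ to a line $L$, and define $\Psi(\psi)=\sum_L\Phi(\psi^L)$, where the sum is over lines in all directions. Note that $\sum_L\|\psi^L\|^2=k\|\psi\|^2$.

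\medskip\noindent\textbf{The start.} The initial state is constant on each line. Take $\Delta=q^{1/8}\ge8$, and let $K$ be $\Delta$ times the projector onto constant functions. This gives $\Psi\le(1/9+1/8)k<k/4$.

\medskip\noindent\textbf{The end.} We claim that $\Phi(\varphi)\ge\|\varphi(y)\|^2/2$ for every $y$. This is clear if the optimal $\Delta$ is at least $q$. Otherwise $K_{yy}\le1$, and Cauchy--Schwarz gives $\|\varphi(y)\|^2\le(1+K_{yy})\ip{\varphi}{(I+K)^{-1}\varphi}$. For a final record and a line in direction $i$, take $y$ to be the algorithm's answer for $x_i$. Each such answer is right with probability at least $3/5$, so $\sum_v\Psi(\psi_v)\ge3k/10$ over final records.

\medskip\noindent\textbf{One round.} Let $\psi$ be the state at the start of a round, and $\psi_t$ the state before query $t$. For each line $L$ fix an optimal pair $(K_L,\Delta_L)$ for $\psi^L$. We use these pairs to bound $\Psi$ from above after the round. As in Section~\ref{sec:sww}, only queries change the resulting expression.

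For $L$ in direction $i$, let $N_{L,C}$ be the diagonal projector onto those $x\in L$ for which $i$ is the only coordinate with $x_i\notin C_i$. Put $N_L=\sum_CN_{L,C}\otimes\Pi_C$. For given $x$ and $C$ there is at most one such coordinate, so
\begin{equation}\label{eq:unique}
\sum_L\|N_L\psi_t^L\|^2\le\|\psi\|^2 .
\end{equation}
On the line $L$, the oracle equals $I-2N_L$ times a unitary that does not depend on the point of $L$.

Let $R_L$ be the operator of Lemma~\ref{lem:kernel} for $K=K_L$ and $Z_C=I-2N_{L,C}$. The matrix $K_C$ commutes with $N_{L,C}$. Hence query $t$ changes $\ip{\psi_t^L}{(I+K_L)^{-1}\psi_t^L}$ by
\begin{equation}\label{eq:change}
-4\re\ip{N_L\psi_t^L}{R_L(I-N_L)\psi_t^L}\le4\|N_L\psi_t^L\|\big(\|R_L\psi_t^L\|+\|N_L\psi_t^L\|\big).
\end{equation}
If we delete the factors $I-2N_L$ from the earlier queries of the round, what remains is an isometry $V_L$ which is constant on $L$. Deleting them one at a time shows that
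\[ \|\psi_t^L-V_L\psi^L\|\le2\sum_{u<t}\|N_L\psi_u^L\|. \]
By Lemma~\ref{lem:kernel}, \eqref{eq:unique} and the triangle inequality,
\[ \Big(\sum_L\|R_L\psi_t^L\|^2\Big)^{1/2}\le\Big(\sqrt{\frac{k(s+1)}{\log q}}+2(t-1)\Big)\|\psi\|\le(2d-1)\|\psi\|. \]
Summing~\eqref{eq:change} over $L$ with Cauchy--Schwarz, each query contributes at most $8d\|\psi\|^2$.

Adding over the tree gives $8dT\ge3k/10-k/4$, so $T\ge k/(160d)$.
\end{proof}

Together with the $\Omega(\sqrt k)$ bound and Section~\ref{sec:alg}, this proves Theorem~\ref{thm:cgt}.

\section{Outlook}

For search with wildcards the tradeoff is settled up to constants. For CGT we have not closed the factor $\sqrt{\log(n/k)}$ in general. We conjecture that the upper bound of Theorem~\ref{thm:cgt} is tight. For $d=1$ this would mean that an algorithm making $O(\sqrt k)$ queries needs $\Omega(k\log(n/k))$ qubits, enough to store its entire answer up to a constant factor. A first step would be to prove Lemma~\ref{lem:large} under the weaker assumption $s=O(\log(n/k))$.

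The paper~\cite{AM} ends by asking for a junta tester with about $\sqrt k$ queries. Such a tester was later built from a gapped form of group testing~\cite{ABRW}. Our hints are designed for pairs of inputs that differ in one bit, and we do not know how much quantum memory this speedup requires.

\appendix

\section{Two facts about polynomials}\label{app:poly}

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
Every $z$ has positive probability, so $F>0$. Fix $x$ and $\rho$, and write $\E_\rho$ and $\|\cdot\|_\rho$ for the expectation and the $L^2$ norm over $z$. Let $F_\rho(x)=\|p\|_\rho^2$, and put
\[ \chi_i=\frac{\one[z_i\ne x_i]-\rho}{\sqrt{\rho(1-\rho)}},\qquad \kappa=\frac{1-2\rho}{\sqrt{\rho(1-\rho)}}\le\frac2{\sqrt3}. \]
The $\chi_i$ are independent, with mean $0$, variance $1$ and third moment $\kappa$. Replacing $x$ by $x^i$ multiplies the probability of $z$ by $1+\kappa\chi_i$. Write $p=u_i+\chi_iv_i$, where $u_i$ and $v_i$ do not depend on $z_i$. Then
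\[ |F_\rho(x^i)-F_\rho(x)|=\kappa\,\Big|2\re\E_\rho\ip{u_i}{v_i}+\kappa\|v_i\|_\rho^2\Big|\le\kappa(2+\kappa)\|p\|_\rho\|v_i\|_\rho\le4\|p\|_\rho\|v_i\|_\rho . \]
Expanding $p$ in products of the $\chi_i$ shows that $\sum_i\|v_i\|_\rho^2\le D\|p\|_\rho^2$. So the vector $(F_\rho(x^i)-F_\rho(x))_i$ has Euclidean norm at most $4\sqrt D\,F_\rho(x)$. Averaging over $\rho$ proves the first inequality.

For the second, $g(\rho)=\E_\rho\,p(z)$ is a polynomial in $\rho$ of degree at most $D$. It satisfies $g(0)=p(x)$ and $\|g(\rho)\|^2\le F_\rho(x)$. If $L_j$ denotes the $j$th Legendre polynomial, the functions $\sqrt{2j+1}\,L_j(8\rho-3)$ are orthonormal for uniform $\rho\in[1/4,1/2]$. Laplace's integral formula gives $|L_j(-3)|\le(3+\sqrt8)^j\le6^j$. Expanding $g$ in this basis and applying Cauchy--Schwarz,
\[ \|p(x)\|^2\le\sum_{j=0}^D(2j+1)36^j\,F(x)\le(D+1)^236^DF(x)\le144^DF(x)\le e^{5D}F(x).\qedhere \]
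\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:approx}]
Let $\ell=\lceil\sqrt M\rceil$, and let $T_\ell$ be the Chebyshev polynomial of degree $\ell$. For nonempty $C$ with $m(C)\le M$, let $h_C(x)$ count the conditions of $C$ that $x$ violates, and put
\[ b_C(x)=\frac{T_\ell\big((M+1-h_C(x))/M\big)}{T_\ell(1+1/M)} . \]
The denominator is at least $1+\ell^2/M\ge2$, so $b_C=1$ on $C$ and $|b_C|\le1/2$ elsewhere. For all other $C$ put $b_C=0$. Telescoping gives $O_x^M=\sum_{j\ge0}Q_j(x)$, where
\[ Q_0=\sum_C(1-2b_C)\Pi_C,\qquad Q_j=2\sum_C\big(b_C^j-b_C^{j+1}\big)\Pi_C\quad(j\ge1). \]
The polynomial $Q_j$ has degree at most $(j+1)\ell$ and norm at most $3\cdot2^{-j}$ at every $x$.

Substitute this series for each of the $t\le d$ oracle calls in $P$, and let $\widetilde P$ consist of the terms with $j_1+\dots+j_t\le J$. Its degree is at most $(d+J)\ell$. The omitted terms have total norm at most
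\[ 3^t\sum_{j_1+\dots+j_t>J}2^{-(j_1+\dots+j_t)}\le2^{-J/2}\Big(3\sum_{j\ge0}2^{-j/2}\Big)^t\le11^d\,2^{-J/2}.\qedhere \]
\end{proof}

\end{document}
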